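\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Rule}{Rule}
\theoremstyle{definition}
\newtheorem{rema}{Remark}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle_n}

\begin{document}

\title[Local convergence of SGD in Schlieren tomography]{A sharp criterion for local convergence of stochastic gradient descent in Schlieren tomography with a limited field of view}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.}
Schlieren tomography asks for a function given the squares of finitely many of its projections. It is a standard nonlinear test problem for iterative regularization. We determine when iteratively regularized stochastic gradient descent (IRSGD), plain SGD and the Landweber iteration converge locally for it. The unknown lies in $H^m_0(D)$, $m\ge1$. Each detector window lies strictly inside the shadow of $D$ and records a nonzero signal. The step sizes range over a fixed positive interval below a threshold, and the damping is nonincreasing and summable. Under these assumptions four properties are equivalent: the tangential cone condition, local convergence for exact data, local convergence under the Hanke--Raus rule with its usual noise condition, and the absence of a point in a window at which a projection vanishes with its first $m-1$ derivatives. If such a point exists, every neighborhood of the solution contains an open set of initial guesses from which, with probability as close to one as desired, the exact-data iterates tend to infinity. From these guesses no stopping rule yields a regularization method. The proof rests on an inequality which shows that gradient methods can hardly move a sign change. For unrestricted windows we obtain partial results for the Landweber iteration.
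\end{quote}

\section{Introduction}

Consider a system of nonlinear ill-posed equations
\begin{equation}\label{system}
F_i(u)=y_i^\dagger,\qquad i=0,1,\dots,P-1,
\end{equation}
with operators $F_i:U\to Y_i$ between real Hilbert spaces. Write $F=(F_0,\dots,F_{P-1})$, and suppose that data $y^\delta$ with $\|y^\delta-y^\dagger\|\le\delta$ are given. Bajpai, Mittal and Giri \cite{BMG} proposed to solve \eqref{system} by \emph{iteratively regularized stochastic gradient descent} (IRSGD),
\begin{equation}\label{irsgd}
u^\delta_{k+1}=u^\delta_k-\omega_kF_{i_k}'(u^\delta_k)^*\bigl(F_{i_k}(u^\delta_k)-y^\delta_{i_k}\bigr)-\lambda_k(u^\delta_k-u_0),
\end{equation}
where the indices $i_k$ are independent and uniformly distributed. The damping term goes back to Scherzer \cite{Sch}, and $\lambda_k=0$ gives SGD. They stop the iteration by the heuristic rule of Hanke and Raus \cite{HR,Real}.

The theory of such methods starts from the \emph{tangential cone condition} of Hanke, Neubauer and Scherzer \cite{HNS},
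\begin{equation}\label{tcc}
\|F_i(\tilde u)-F_i(u)-F_i'(u)(\tilde u-u)\|\le\eta\|F_i(\tilde u)-F_i(u)\|,\qquad u,\tilde u\in B_\rho(u^\dagger),
\end{equation}
where $B_\rho(u^\dagger)$ is a closed ball around a solution. Conditions of this type underlie the analysis of SGD in \cite{JZZ}, of IRSGD in \cite{BMG}, and of the recent stopping rules in \cite{Jin26,RSW}. Kindermann \cite{K17} found weaker sufficient conditions. He also pointed out, for impedance tomography, that a violation of \eqref{tcc} might cause divergence \cite{K22}. Since \eqref{tcc} is hard to check, the methods are often run on problems for which it has not been verified. One would like to know whether it is then only a requirement of the proofs.

The nonlinear experiment in \cite{BMG} is a case in point. It concerns \emph{Schlieren tomography}, in which an ultrasound pressure field in a water tank $D\subset\R^2$ is to be found from light intensities:
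\begin{equation}\label{schlieren}
F_i(u)=(R_iu)^2\in L^2(I_i),\qquad R_iu(s)=\int_\R u(s\theta_i+r\theta_i^\perp)\,dr .
\end{equation}
Here $\theta_i$ is a unit vector, the interval $I_i$ is the detector window, and the customary space is $U=H^1_0(D)$. This problem has served as a benchmark since the work of Haltmeier, Kowar, Leit\~ao and Scherzer \cite{HKLS}; see also \cite{JW}. We know of no earlier proof or disproof of local convergence for it.

This paper answers the question in $H_0^m(D)$, for every integer $m\ge1$, when the windows lie strictly inside the shadows of $D$. This includes the geometry of \cite{BMG} whenever no direction is parallel to a side of the square. Call $s_*\in I_i$ a \emph{flat zero} of $q\in H^m(I_i)$ if
\[
q(s_*)=q'(s_*)=\dots=q^{(m-1)}(s_*)=0 .
\]
For $m=1$ every zero is flat. The results are listed below. All of them assume small step sizes bounded away from zero and nonincreasing summable damping, and the first three assume windows as just described.

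\begin{itemize}
\item Suppose that some projection $R_ju^\dagger$ has a flat zero and does not vanish on its whole window. Then there are open sets of initial guesses, arbitrarily close to $u^\dagger$, from which the exact-data iterates tend to infinity with high probability. For all sufficiently accurate data, again with high probability, \emph{every} iterate stays a fixed $L^1$-distance away from \emph{every} solution (Theorem \ref{thm:div}).

\item If no $y_i^\dagger$ vanishes identically, then \eqref{tcc} is necessary and sufficient for local convergence, both for exact data and under the Hanke--Raus rule with its noise condition. It holds exactly when there is no flat zero (Theorem \ref{thm:equiv}).

\item In $H_0^1$, local convergence fails for every object with a projection that changes sign in its window. In $H_0^2$ it holds for an open dense set of objects. If a projection vanishes on a subinterval of its window but not on all of it, local convergence fails for every $m$ (Corollary \ref{cor:classes}).

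\item For unrestricted windows, such a flat zero inside the shadow makes the Landweber iteration unstable: arbitrarily small initial errors produce arbitrarily large iterates. For rotationally symmetric, compactly supported objects in the disc, with equispaced directions and nonzero data, the iterates can again tend to infinity (Theorem \ref{thm:full}).
\end{itemize}

It is easy to violate \eqref{tcc} at a flat zero. The difficulty is to control the iteration for all time without it. We start from a guess whose projection has the wrong sign on a short interval. The residual sees only the two thin layers in which the sign changes. To reach a solution, the iteration would have to move these layers. Lemma \ref{lem:pin} shows that the dissipation needed for this is proportional to the distance moved, \emph{however thin the layers are}. The available dissipation is of the order of the initial squared residual, which is proportional to their width.

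Immobile interfaces are known for viscoelastic bars with a double-well energy \cite{Pego,FM}, and the cost of moving an interface is central to the Allen--Cahn action \cite{KORV}. There the residual and the velocity are measured in $L^2$ and can be multiplied pointwise. Here they are measured in $H^{-m}$ and $H^m$, so a different argument is required. Ours subtracts polynomials on shrinking intervals, in the manner of Campanato \cite{Cam}.

\medskip
\textbf{Outline.} Section \ref{sec:setting} states the assumptions and proves a dissipation bound and the pinning inequality. Section \ref{sec:conv} contains the divergence theorem and the convergence criterion. Section \ref{sec:full} treats unrestricted windows, and Section \ref{sec:concl} concludes.

\section{Iteratively regularized stochastic gradient descent for Schlieren tomography}\label{sec:setting}

Let $D\subset\R^2$ be bounded, open and convex. Let $U=H_0^m(D)$ carry any inner product whose norm is equivalent to the usual one. The unit vectors $\theta_0,\dots,\theta_{P-1}$ are pairwise nonparallel. The \emph{shadow} $S_i=\{x\cdot\theta_i:x\in D\}$ is an open interval, and $I_i\subset\overline{S_i}$ is a compact interval of positive length. Functions in $H_0^m$ are extended by zero. We have
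\begin{equation}\label{radon}
R_i(e\cdot\nabla v)=(e\cdot\theta_i)(R_iv)'\quad(e\in\R^2),\qquad \|R_iv\|_{L^1(\R)}\le\|v\|_{L^1(D)} .
\end{equation}
Since $R_i:L^2(D)\to L^2(\R)$ is bounded, so is $R_i:U\to H^m(\R)$. In particular, projections are of class $C^{m-1}$.

Fix $u^\dagger\in U$ and $y^\dagger=F(u^\dagger)$, and let $\mathcal S\subset U$ be the set of all solutions of \eqref{system}. We always assume $\|y^\delta-y^\dagger\|\le1$. Put
\[
f_i(u)=\tfrac12\|F_i(u)-y_i^\delta\|^2,\qquad f=\sum_if_i,\qquad g_i(u)=R_iu\,\bigl((R_iu)^2-y_i^\delta\bigr).
\]
Then
\begin{equation}\label{derivs}
\langle\nabla f_i(u),v\rangle=2\int_{I_i}g_i(u)\,R_iv,\qquad
f_i''(u)[v,v]=2\int_{I_i}\bigl(3(R_iu)^2-y_i^\delta\bigr)(R_iv)^2 .
\end{equation}
We treat two versions of the iteration
\begin{equation}\label{iter}
u^\delta_{k+1}=u^\delta_k-\omega_kG_k-\lambda_k(u^\delta_k-u_0),\qquad u_0^\delta=u_0 .
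\end{equation}
The \emph{stochastic version}, $G_k=\nabla f_{i_k}(u_k^\delta)$, is \eqref{irsgd}. The \emph{full-gradient version}, $G_k=P^{-1}\nabla f(u_k^\delta)$, is the Landweber iteration with optional damping. Statements refer to both unless we say otherwise. For exact data we write $u_k$.

\subsection{Assumptions}

\begin{assum}[Parameters]\label{ass:par}
The sequences $(\omega_k)$ and $(\lambda_k)$ are fixed in advance. The sequence $(\lambda_k)\subset[0,\frac12)$ is nonincreasing and summable. Moreover $0<\omega\le\omega_k\le\Omega\le\Omega_0$, where $\Omega_0$ is defined in \eqref{omega0} and depends only on the geometry, the space $U$ and $\|y^\dagger\|$.
\end{assum}

\begin{assum}[Limited field of view]\label{ass:win}
$I_i\subset S_i$ for every $i$.
\end{assum}

\begin{rema}
In \cite{BMG}, $m=1$, $D$ is the square $(-1,1)^2$ and $I_i=[-1,1]$. For $\theta_i=(\cos\phi,\sin\phi)$ the shadow has half-length $|\cos\phi|+|\sin\phi|$. Hence Assumption \ref{ass:win} holds there exactly when no $\theta_i$ is parallel to a side.
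\end{rema}

The stopping rule and its noise condition are taken from \cite{BMG}.

\begin{Rule}[Hanke--Raus]\label{rule}
Fix $a\ge1$. Let $k_*$ minimize $\Psi(k,y^\delta)=(k+a)\|F(u_k^\delta)-y^\delta\|^2$ over $k\ge0$.
\end{Rule}

\begin{assum}[Noise condition]\label{ass:noise}
The data form a sequence $y^\delta\ne y^\dagger$ converging to $y^\dagger$. There is $\varkappa>0$ such that, almost surely, $\|F(u_k^\delta)-y^\delta\|\ge\varkappa\|y^\delta-y^\dagger\|$ for all $k$ and all members of the sequence.
\end{assum}

Under this condition $\Psi(k,y^\delta)\to\infty$ as $k\to\infty$, so $k_*$ exists. Below, $C$ denotes constants that may depend on the geometry, $U$, $u^\dagger$ and the parameter sequences, but not on $u_0$ or $y^\delta$.

\subsection{A bound on the dissipation}

We first show that one projection can be changed without affecting the others. The construction is the classical one for functions that are invisible from finitely many directions \cite{Nat}.

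\begin{lemma}\label{lem:lift}
Fix an index $j$.
\begin{enumerate}
\item[(i)] Let $K\subset S_j$ be a compact interval, and let $\varphi\in H_0^m(K)$ satisfy $\int s^l\varphi\,ds=0$ for $0\le l\le P-2$. Then there is $v\in U$, depending linearly on $\varphi$, with $R_jv=\varphi$, $R_iv=0$ for $i\neq j$, and $\|v\|\le C_K\|\varphi^{(m)}\|_{L^2}$.
\item[(ii)] If $I_j\subset S_j$, there is a bounded linear map $\mathcal L_j:H^m(I_j)\to U$ with $R_j\mathcal L_j\varphi=\varphi$ on $I_j$ and $R_i\mathcal L_j=0$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The moment conditions give $\varphi=\Phi^{(P-1)}$ with $\Phi\in H_0^{m+P-1}(K)$. By compactness, some nonnegative function in $C_c^\infty(D)$ has a $j$th projection that is positive on $K$. Multiplying it by a smooth function of $x\cdot\theta_j$, we get $\xi\in C_c^\infty(D)$ with $R_j\xi=1$ on $K$. By \eqref{radon}, the function
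\[
v=\Bigl(\prod_{i\ne j}\frac{\theta_i^\perp\cdot\nabla}{\theta_i^\perp\cdot\theta_j}\Bigr)\bigl[\Phi(x\cdot\theta_j)\,\xi(x)\bigr]
\]
has the required properties.

(ii) Choose $K\subset S_j$ with $I_j$ in its interior, and extend $\varphi$ to $H_0^m(K)$ by a bounded linear operator. Cancel the moments with fixed smooth functions supported in $K\setminus I_j$, and apply (i).
\end{proof}

If $I_j\subset S_j$, then testing $\nabla f(u)$ with $\mathcal L_j\varphi$ gives
\begin{equation}\label{dual}
\Bigl|\int_{I_j}g_j(u)\,\varphi\Bigr|\le C\|\nabla f(u)\|\,\|\varphi\|_{H^m(I_j)}\qquad\text{for all }u\in U,\ \varphi\in H^m(I_j).
\end{equation}
Under Assumption \ref{ass:win}, \eqref{derivs} and \eqref{dual} provide $C_1\ge1$ with
\begin{equation}\label{growth}
\|G_k\|\le C_1\|\nabla f(u_k^\delta)\| .
\end{equation}
This is the strong growth condition of stochastic optimization \cite{SLR}. For the full-gradient version it holds with $C_1=1$ for arbitrary windows.

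Let $\mathcal N$ be the set of points within distance $1$ of $\{f\le1\}$. It contains $B_1(u^\dagger)$. Although $\mathcal N$ is unbounded, the norms $\|R_iu\|_{L^2(I_i)}$ are bounded on it. By \eqref{derivs} and the embedding $H^m(\R)\subset L^\infty(\R)$, there is $L$, depending only on the geometry, $U$ and $\|y^\dagger\|$, such that $\|f''(u)\|\le L$ and $\|F_i'(u)\|^2\le L$ on $\mathcal N$. We set
\begin{equation}\label{omega0}
\Omega_0=(16PLC_1^2)^{-1}.
\end{equation}

\begin{lemma}\label{lem:diss}
Let Assumption \ref{ass:par} and \eqref{growth} hold. Let $u(t)$, $t\ge0$, be the piecewise linear path with $u(k)=u_k^\delta$. There are $x_0,C>0$ such that, whenever $\alpha\in(0,1)$ and $f(u_0)\le\alpha x_0$, with probability at least $1-\alpha$
\begin{equation}\label{diss}
\sup_{t\ge0}f(u(t))+\int_0^\infty\bigl(\|\dot u\|^2+\|\nabla f(u(t))\|^2\bigr)dt+\sum_{k\ge0}\|\nabla f(u(k))\|^2\le \frac{Cf(u_0)}{\alpha}.
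\end{equation}
\end{lemma}

\begin{proof}
We may assume $f(u_0)>0$. Put
\[
w_k=\lambda_k(u(k)-u_0),\qquad \zeta_k^2=\|\nabla f(u(k))\|^2+\|w_k\|^2,\qquad V_k=f(u(k))+\frac{\omega}{2P}\sum_{l<k}\zeta_l^2 .
\]
By \eqref{growth}, $\|u(k+1)-u(k)\|\le C\zeta_k$. The Cauchy--Schwarz inequality then gives $\|w_k\|^2\le Ck\lambda_k^2V_k$. Since $k\lambda_k\le\sum_l\lambda_l$, we have $\sum_kk\lambda_k^2<\infty$.

If $V_k\le1$, then $\zeta_k^2\le CV_k$. Hence there is $x_1\in(0,1]$ such that, for $V_k\le x_1$, the segment from $u(k)$ to $u(k+1)$ lies in $\mathcal N$. Let $\mathcal F_k$ be generated by $i_0,\dots,i_{k-1}$, and write $\nabla f=\nabla f(u(k))$. On $\{V_k\le x_1\}$, Taylor's formula and \eqref{omega0} give
\begin{align*}
\E[f(u(k+1))\mid\mathcal F_k]-f(u(k))
&\le-\frac{\omega_k}{P}\|\nabla f\|^2+\|\nabla f\|\|w_k\|+L\omega_k^2C_1^2\|\nabla f\|^2+L\|w_k\|^2\\
&\le-\frac{\omega}{2P}\|\nabla f\|^2+\Bigl(\frac P\omega+L\Bigr)\|w_k\|^2 .
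\end{align*}
On this event, therefore, $\E[V_{k+1}\mid\mathcal F_k]\le(1+C_2k\lambda_k^2)V_k$ with a constant $C_2$.

Let $\Gamma_k=\prod_{l<k}(1+C_2l\lambda_l^2)$ and $\Gamma=\lim\Gamma_k<\infty$. Put $x_0=x_1/\Gamma$ and $x=\Gamma f(u_0)/\alpha\le x_1$. The process $V_k/\Gamma_k$, stopped when $V_k$ first exceeds $x$, is a nonnegative supermartingale. By the maximal inequality, $\sup_kV_k\le x$ with probability at least $1-\alpha$. On that event $\sum_k\zeta_k^2\le Cx$, and for $k<t<k+1$ we have
\[
\|\dot u(t)\|+\|\nabla f(u(t))\|\le C\zeta_k,\qquad f(u(t))\le f(u(k))+C\zeta_k^2 .
\]
This proves \eqref{diss}.
\end{proof}

\subsection{Analysis of sign changes}

The next lemma is the main tool. It concerns arbitrary paths and makes no reference to the iteration. For a compact interval $J$, let $J'$ be the concentric interval of half the length, and put
\[
\|g\|_{-m}=\sup\Bigl\{\int_Jg\varphi:\ \varphi\in H_0^m(J),\ \|\varphi^{(m)}\|_{L^2}\le1\Bigr\}.
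\]

\begin{lemma}[Pinning inequality]\label{lem:pin}
Let $\tau>0$ and $y\in L^2(J)$, and write $g(v)=v(v^2-y)$. Let $p:[0,T]\to H^m(J)$ be continuous and piecewise $C^1$, and put
\[
\mathcal E=\|y-\tau^2\|_{L^2(J)}^2+\sup_{t}\|p(t)^2-y\|_{L^2(J)}^2+\int_0^T\bigl(\|\partial_s^m\dot p\|_{L^2(J)}^2+\|g(p(t))\|_{-m}^2\bigr)dt .
\]
Then
\begin{equation}\label{pin}
\tau^4\,\bigl|\{s\in J':\ |p(T,s)-p(0,s)|>\tau/4\}\bigr|\le C_m\,\mathcal E,
\end{equation}
where $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
In this proof all constants depend only on $m$. If $|J|=4\ell$, measure $p$, $y$, $s$ and $t$ in units of $\tau$, $\tau^2$, $\ell$ and $\tau^{-2}\ell^{-2m}$. Every term in \eqref{pin} is then divided by $\tau^4\ell$. So we may assume $\tau=\ell=1$.

By the Riesz representation theorem there is $\sigma(t)\in L^2(J)$, continuous in $t$, such that
\begin{equation}\label{sigma}
\int_Jg(p(t))\,\varphi=\int_J\sigma(t)\,\varphi^{(m)}\quad(\varphi\in H_0^m(J)),\qquad\|\sigma(t)\|_{L^2}=\|g(p(t))\|_{-m}.
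\end{equation}
Define a function on $J$ by
\[
\mu=(y-1)^2+(p(0)^2-y)^2+(p(T)^2-y)^2+\int_0^T\bigl(|\partial_s^m\dot p|^2+\sigma^2\bigr)dt .
\]
Then $\int_J\mu\le2\mathcal E$. Let $\gamma\in(0,1)$ be a small constant, fixed below. If $\mathcal E>\gamma$, then \eqref{pin} is trivial, so assume $\mathcal E\le\gamma$. By the Hardy--Littlewood maximal inequality, all $s_0\in J'$ outside a set of measure $C\mathcal E/\gamma$ satisfy
\begin{equation}\label{good}
\int_{s_0-r}^{s_0+r}\mu\,ds\le\gamma r\qquad(0<r\le1).
\end{equation}
It suffices to prove $|p(T,s_0)-p(0,s_0)|\le\frac14$ at such a point. We translate so that $s_0=0$.

\smallskip
\emph{Step 1: relaxation by polynomials.}
For $n\ge0$ let $r_n=2^{-n}$ and $J_n=[-r_n,r_n]$. Let $\phi_n$ be the probability density on $J_n$ proportional to $(r_n^2-s^2)^m$, and write $\av{v}=\int\phi_nv$. Note that $\phi_{n+1}\le C\phi_n$. Let $\Pi$ be the space of polynomials of degree less than $m$, with norms $|b|_n=\max_{J_n}|b|$. By scaling, $\av{b^2}\ge\kappa|b|_n^2$ on $\Pi$, with $\kappa>0$ independent of $n$. For $v\in C(J_n)$ put
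\[
E_n(v)=\tfrac14\av{(v^2-y)^2},\qquad d_n(v)=\max\{\av{g(v)b}:\ b\in\Pi,\ |b|_n\le1\}.
\]
We call $v$ \emph{$n$-balanced} if $d_n(v)=0$, that is, if $E_n$ is stationary at $v$ in the directions of $\Pi$.

By \eqref{good}, $\av{(y-1)^2}\le C\gamma$. If $E_n(v)\le1$, it follows that $\av{v^4}\le C$. Hence, for $c\in\Pi$ with $|c|_n\le1$,
\begin{equation}\label{gbounds}
d_n(v)\le\av{|g(v)|}\le CE_n(v)^{1/2},\qquad \av{|g(v+c)-g(v)|}\le C|c|_n .
\end{equation}
The second derivative of $c\mapsto E_n(v+c)$ in a direction $b\in\Pi$ is
\[
\av{(3(v+c)^2-y)b^2}\ge2\av{b^2}-|b|_n^2\,\av{2|y-1|+3|v^2-y|+6|vc|}.
\]
So there is $\eps_0\in(0,1)$ such that this derivative is at least $\kappa|b|_n^2$ whenever $\gamma$, $E_n(v)$ and $|c|_n$ are at most $\eps_0$. We take $\gamma\le\eps_0$ and draw two conclusions.
\begin{enumerate}
\item[(A)] If $v$ is $n$-balanced, $E_n(v)\le\eps_0$ and $|c|_n\le\eps_0$, then $\kappa|c|_n\le d_n(v+c)$ and $E_n(v)\le E_n(v+c)$.
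\item[(B)] There is $\eps_1\in(0,\eps_0]$ with the following property. If $E_n(v)<\eps_1$, the minimizer $c$ of $E_n(v-c)$ over $|c|_n\le\eps_0$ satisfies $|c|_n\le\eps_0/2$. The function $v-c$ is $n$-balanced, and $c$ is a $C^1$ function of $v$.
\end{enumerate}
Statement (A) follows from strong convexity. In (B), strong convexity gives uniqueness and $\frac\kappa2|c|_n\le d_n(v)\le C\eps_1^{1/2}$. For small $\eps_1$ the minimizer is thus interior, and the implicit function theorem applies.

\smallskip
\emph{Step 2: the relaxed energy is small at all scales and all times.}
Put $c_{-1}=0$ and $v_{-1}=p$. We construct continuous, piecewise $C^1$ maps $c_n:[0,T]\to\Pi$ such that $v_n=p-c_n$ satisfies, for every $t$,
\begin{equation}\label{induct}
v_n(t)\text{ is $n$-balanced},\qquad|c_n(t)-c_{n-1}(t)|_n\le\eps_0/2,\qquad E_n(v_n(t))\le A\gamma .
\end{equation}
The constant $A\ge1$ is chosen at the end of this step. The constants $C$ below do not depend on it.

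Suppose that \eqref{induct} holds at all levels below $n$. Then $E_n(v_{n-1}(t))\le CA\gamma$. For $n\ge1$ this follows from $\phi_n\le C\phi_{n-1}$, and for $n=0$ from $\mathcal E\le\gamma$. We require $CA\gamma<\eps_1$. Applying (B) to $v_{n-1}(t)$, we obtain $c_n$ with the first two properties in \eqref{induct} and with $E_n(v_n(t))\le\eps_0$. It remains to improve this energy bound.

Put $M_n(t)=\max_{l\le n}d_l(p(t))$. We claim that
\begin{equation}\label{reset}
M_n(t)\le\kappa\eps_0/2\quad\Longrightarrow\quad|c_l(t)|_l\le M_n(t)/\kappa\le\eps_0/2\quad\text{for }0\le l\le n .
\end{equation}
Indeed, if $l=0$ or $|c_{l-1}|_{l-1}\le\eps_0/2$, then $|c_l|_l\le\eps_0$. Applying (A) to $v_l+c_l=p$ gives $\kappa|c_l|_l\le d_l(p)$. The claim follows by induction on $l$. This is why the corrections do not accumulate over the scales.

Let $z(t)$ be $\dot p(t)$ minus its Taylor polynomial of degree $m-1$ at $0$. Since $v_n$ is $n$-balanced,
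\[
\frac{d}{dt}E_n(v_n)=\av{g(v_n)(\dot p-\dot c_n)}=\av{g(v_n)z}.
\]
Put
\[
Z_n=r_n^{m-1/2}\|\partial_s^m\dot p\|_{L^2(J_n)},\qquad X_n=r_n^{-m-1/2}\|\sigma\|_{L^2(J_n)} .
\]
Taylor's formula gives $|\partial_s^lz|\le r_n^{-l}Z_n$ on $J_n$ for $l<m$. The function $\phi_nz$ belongs to $H_0^m(J_n)$, and $\|\partial_s^m(\phi_nz)\|_{L^2}\le Cr_n^{-m-1/2}Z_n$. Inserting $\phi_nz$ into \eqref{sigma}, and likewise $\phi_lb$ with $b\in\Pi$, we find
\[
|\av{g(p)z}|\le CX_nZ_n,\qquad d_l(p)\le CX_l .
\]
Now there are two cases. If $M_n\le\kappa\eps_0/2$, then \eqref{gbounds} and \eqref{reset} give $\av{|g(v_n)-g(p)|}\le CM_n$. If $M_n>\kappa\eps_0/2$, then $\av{|g(v_n)|}$ is bounded by a constant, and hence by $CM_n$. In both cases
\[
\Bigl|\frac{d}{dt}E_n(v_n)\Bigr|\le CZ_n\max_{l\le n}X_l .
\]
By \eqref{good}, $\int_0^TZ_n^2\,dt\le\gamma r_n^{2m}$ and $\int_0^TX_l^2\,dt\le\gamma r_l^{-2m}$. Since $\sum_{l\le n}r_l^{-2m}\le2r_n^{-2m}$, the Cauchy--Schwarz inequality yields
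\begin{equation}\label{variation}
E_n(v_n(t))\le E_n(v_n(0))+C\gamma .
\end{equation}

For $t\in\{0,T\}$, condition \eqref{good} gives $E_l(p(t))\le C\gamma$ for all $l$, so that $M_n(t)\le C\sqrt\gamma$. For small $\gamma$, \eqref{reset} applies and gives
\begin{equation}\label{ends}
|c_n(0)|_n+|c_n(T)|_n\le C\sqrt\gamma .
\end{equation}
By (A), $E_n(v_n(0))\le E_n(p(0))\le C\gamma$. With \eqref{variation} we obtain $E_n(v_n(t))\le C_*\gamma$, where $C_*$ is independent of $A$, $\gamma$ and $n$. Choosing first $A=\max(1,C_*)$ and then $\gamma$ small closes the induction.

\smallskip
\emph{Step 3: the value at $0$.}
The function $p$ is uniformly continuous on $[0,T]\times J$. Choose $n$ so large that $|p(t,s)-p(t,0)|\le\sqrt\gamma$ on $[0,T]\times J_n$. The polynomial $b(t)=p(t,0)-c_n(t)$ then differs from $v_n(t)$ by at most $\sqrt\gamma$ on $J_n$. By \eqref{induct}, $\av{|b(t)^2-1|}\le C\sqrt\gamma$. Equivalence of norms on the polynomials of degree at most $2m-2$ gives
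\[
|v_n(t,0)^2-1|=|b(t,0)^2-1|\le C\sqrt\gamma\qquad(0\le t\le T).
\]
For small $\gamma$, the continuous function $t\mapsto v_n(t,0)$ therefore stays within $C\sqrt\gamma$ of one of the values $\pm1$. By \eqref{ends}, $|p(T,0)-p(0,0)|\le C\sqrt\gamma\le\frac14$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Divergence in the presence of a flat zero}

Near a flat zero there are intervals on which the projection is almost constant, yet so small that reversing its sign costs little in $H^m$.

\begin{lemma}\label{lem:flat}
Let $I$ be a compact interval, and let $q\in H^m(I)$, $q\not\equiv0$, have a flat zero. For all $\eps\in(0,1)$ and $N>0$ there are $\tau\in(0,N]$ and an interval $J\subset I$ of length $4\ell>0$ such that
\begin{equation}\label{flat}
\bigl||q|-\tau\bigr|\le\eps\tau\ \text{ on }J,\qquad\tau\ell^{1/2-m}\le N .
\end{equation}
\end{lemma}

\begin{proof}
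The flat zeros form a nonempty closed proper subset of $I$. Let $s_*$ be a boundary point of this set relative to $I$. For small $d>0$ put
\[
I(d)=I\cap[s_*-d,s_*+d],\qquad\tau=\max_{I(d)}|q|>0,\qquad\nu=\|q^{(m)}\|_{L^2(I(d))} .
\]
Taylor's formula at $s_*$ gives
\begin{equation}\label{taylor}
|q^{(l)}|\le\nu d^{\,m-l-1/2}\quad\text{on }I(d),\qquad0\le l<m .
\end{equation}
Define $h$ by $\tau=\nu h^{m-1/2}$. Then $h\le d\le|I(d)|$. Take a subinterval of $I(d)$ of length $h$ containing a point where $|q|=\tau$, and rescale it to $[0,1]$. The rescaled function $\hat q=q/\tau$ satisfies $|\hat q|\le1$ and $\|\hat q^{(m)}\|_{L^2}\le1$. Hence $\|\hat q'\|_{L^2}\le C_3$ for some $C_3=C_3(m)\ge1$.

Let $J$ be a further subinterval, of length $(\eps/C_3)^2h$, containing the same point. The first inequality in \eqref{flat} holds on it. Moreover $\tau\ell^{1/2-m}=C_\eps\nu$, with $C_\eps$ depending only on $\eps$ and $m$. Both $\nu$ and $\tau$ tend to zero with $d$.
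\end{proof}

\begin{theorem}\label{thm:div}
Let Assumptions \ref{ass:par} and \ref{ass:win} hold. Suppose that $R_ju^\dagger$ has a flat zero in $I_j$ and that $y_j^\dagger\neq0$. Then for all $\rho>0$ and $\alpha\in(0,1)$ there are a nonempty open set $O\subset B_\rho(u^\dagger)$ and numbers $c,\delta_0>0$ such that the following holds for every $u_0\in O$.
\begin{enumerate}
\item[(i)] For any data with $\|y^\delta-y^\dagger\|\le\delta_0$, with probability at least $1-\alpha$,
\[
\|u_k^\delta-\hat u\|_{L^1(D)}\ge c\qquad\text{for all }k\ge0\text{ and all }\hat u\in\mathcal S .
\]
\item[(ii)] For exact data, $\|u_k\|\to\infty$ with probability at least $1-\alpha$.
\end{enumerate}
For the full-gradient version the conclusions are deterministic, and Assumption \ref{ass:win} is needed only for the index $j$.
\end{theorem}

\begin{proof}
Write $q=R_ju^\dagger$. We shall choose first $\eps\in(0,\frac18]$ and then $N$. Let $\tau$ and $J=[s_c-2\ell,s_c+2\ell]\subset I_j$ be given by Lemma \ref{lem:flat}. The map $u\mapsto-u$ preserves the data and commutes with the iteration, so we may assume $q>0$ on $J$. The constants $C$ below are independent of $\alpha$, $\eps$, $N$, $\tau$ and $\ell$.

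\emph{The initial guesses.}
Take $\chi\in C_c^\infty(-1,0)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1+\eps,-\eps]$. Put
\begin{equation}\label{psi}
\psi(s)=-2\tau\chi\Bigl(\frac{s-s_c}{\ell}\Bigr),\qquad\bar u=u^\dagger+\mathcal L_j\psi .
\end{equation}
Then $\|\bar u-u^\dagger\|\le C_\eps\tau\ell^{1/2-m}\le C_\eps N$, which is less than $\rho$ for small $N$. Only the $j$th residual of $\bar u$ is nonzero, and it equals $\psi(2q+\psi)$. Its modulus is at most $4\eps\tau^2$ where $\chi=1$. It is at most $8\tau^2$ on the rest of the support, which has measure at most $2\eps\ell$. Thus $\|F(\bar u)-y^\dagger\|^2\le C\eps\tau^4\ell$.

The intervals $J_-=s_c+\ell[-1+\eps,-\eps]$ and $J_+=[s_c,s_c+\ell]$ lie in $J'$ and have length at least $3\ell/4$. We have $\pm R_j\bar u\ge7\tau/8$ on $J_\pm$. By continuity there are an open ball $O\subset B_\rho(u^\dagger)$ around $\bar u$ and $\delta_0\in(0,1]$ such that
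\begin{equation}\label{start}
f(u_0)+\|y_j^\delta-\tau^2\|^2_{L^2(J)}\le C\eps\tau^4\ell,\qquad\pm R_ju_0\ge3\tau/4\ \text{ on }J_\pm
\end{equation}
whenever $u_0\in O$ and $\|y^\delta-y^\dagger\|\le\delta_0$. For small $N$ we also have $f(u_0)\le\alpha x_0$.

\emph{Persistence of both signs.}
We work on the event of Lemma \ref{lem:diss}, and put $p(t)=R_ju(t)|_J$. By \eqref{dual} and the Poincar\'e inequality on $I_j$,
\[
\|g_j(u(t))\|_{-m}\le C\|\nabla f(u(t))\| .
\]
Also $\|\partial_s^m\dot p\|_{L^2(J)}\le C\|\dot u\|$. Apply Lemma \ref{lem:pin} with $y=y_j^\delta$ and an arbitrary $T$. By \eqref{diss} and \eqref{start}, $\mathcal E\le C\eps\tau^4\ell/\alpha$. So the set in \eqref{pin} has measure at most $C\eps\ell/\alpha$. We choose $\eps$ so that this is at most $\ell/4$. Then, for every $T\ge0$,
\begin{equation}\label{signs}
|\{s\in J:p(T,s)\ge\tau/2\}|\ge\ell/2,\qquad|\{s\in J:p(T,s)\le-\tau/2\}|\ge\ell/2 .
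\end{equation}

\emph{Proof of (i).}
For $\hat u\in\mathcal S$, the continuous function $R_j\hat u$ has modulus $q\ge7\tau/8$ on $J$. It therefore has one sign there. By \eqref{radon} and \eqref{signs},
\[
\|u_k^\delta-\hat u\|_{L^1(D)}\ge\|p(k)-R_j\hat u\|_{L^1(J)}\ge\tau\ell/2=:c .
\]

\emph{Proof of (ii).}
Suppose that a subsequence of $(u_k)$ is bounded. Along a further subsequence, $p(k)$ converges uniformly on $J$ to a continuous function $\bar p$. By \eqref{diss}, $\nabla f(u_k)\to0$, so \eqref{dual} gives $\bar p(\bar p^2-q^2)=0$ on $J$. By \eqref{signs} and continuity, $\bar p$ takes the value $\tau/2$. This contradicts $q\ge7\tau/8$.

The windows $I_i$ with $i\ne j$ entered only through \eqref{growth}. This proves the last assertion.
\end{proof}

\begin{rema}
Part (i) holds for all $k$ at once. Hence no choice of stopping index, even one that uses $\delta$, $u^\dagger$ and the whole sample path, makes the distance to $\mathcal S$ tend to zero in probability as $\delta\to0$. Being open, $O$ contains initial guesses in $C_c^\infty(D)$.
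\end{rema}

\subsection{Convergence in the absence of flat zeros}

For $m\ge2$ the projections may now have zeros of order up to $m-1$. The factor $R_iu$ in $F_i'(u)v=2R_iu\,R_iv$ then degenerates, but the cone condition survives.

\begin{lemma}\label{lem:tcc}
Suppose that no $R_iu^\dagger$ has a flat zero in $I_i$. Then for every $\eta>0$ there is $\rho>0$ such that \eqref{tcc} holds for all $i$.
\end{lemma}

\begin{proof}
Fix $i$, and write $I=I_i$, $p=R_iu$ and $h=R_i(\tilde u-u)$. Unmarked norms of functions on $I$ are those of $L^2(I)$. We have
\begin{equation}\label{remainder}
F_i(\tilde u)-F_i(u)-F_i'(u)(\tilde u-u)=h^2,\qquad F_i'(u)(\tilde u-u)=2ph .
\end{equation}
It suffices to show that, for all $u$ in a fixed neighborhood of $u^\dagger$,
\begin{equation}\label{weighted}
\|h^2\|\le C\|h\|_{H^m(I)}\|ph\| .
\end{equation}
Indeed, \eqref{tcc} then holds for small $\rho$ with $\eta=C\rho/(1-C\rho)$.

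There are $c>0$ and a finite cover of $I$ by intervals, on each of which $|(R_iu^\dagger)^{(l)}|\ge2c$ for some $l<m$. For $u$ near $u^\dagger$ we have $|p^{(l)}|\ge c$ there. For $m=1$ this proves \eqref{weighted}. For $m\ge2$ we use the standard sublevel estimate (see \cite{CCW})
\begin{equation}\label{sublevel}
|\{s\in I:|p(s)|\le t\}|\le Ct^{1/(m-1)}\qquad(t>0).
\end{equation}
To verify it we may assume $t<c$, so that intervals with $l=0$ do not contribute. If the set has measure $w>0$ in an interval with $l\ge1$, it contains $l+1$ points at mutual distances at least $w/(2l)$. The divided difference of $p$ at these points gives $c/l!\le(l+1)\,t\,(2l/w)^l$, and \eqref{sublevel} follows.

Let $h\ne0$ and $w=\|h\|^2/\|h\|_\infty^2\le|I|$. The Gagliardo--Nirenberg inequality $\|h\|_\infty^{2m}\le C\|h\|^{2m-1}\|h\|_{H^m}$ becomes
\[
\|h\|_\infty\le Cw^{m-1/2}\|h\|_{H^m}.
\]
Take $t=c'w^{m-1}$, with $c'>0$ so small that the right side of \eqref{sublevel} is at most $w/2$. Then $\int_{\{|p|\le t\}}h^2\le\|h\|^2/2$, so $\|ph\|\ge t\|h\|/\sqrt2$. Therefore
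\[
\|h^2\|\le\|h\|_\infty\|h\|\le Cw^{1/2}\|h\|_{H^m}\|ph\|,
\]
which proves \eqref{weighted}.
\end{proof}

The next lemma follows the arguments of \cite{HNS} and \cite{BMG}. We include the proof in order to have a pathwise statement under the present assumptions.

\begin{lemma}\label{lem:conv}
Let Assumption \ref{ass:par} hold, and let \eqref{tcc} hold for all $i$ with $\eta=\frac14$ and $\rho\le1$. For every $u_0\in B_{\rho/4}(u^\dagger)$ there is $\hat u\in\mathcal S$ such that $u_k\to\hat u$ almost surely. Under Assumption \ref{ass:noise}, also $u^\delta_{k_*}\to\hat u$ almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal K=\{v\in U:R_iv=0\text{ on }I_i\text{ for all }i\}$, and let $\hat u$ be the point of $u^\dagger+\mathcal K$ nearest to $u_0$. Then $\|\hat u-u^\dagger\|$ and $\|\hat u-u_0\|$ are at most $\rho/4$. All iterates lie in $u_0+\mathcal K^\perp$. By \eqref{tcc} and \eqref{remainder}, every solution in $B_\rho(u^\dagger)$ lies in $u^\dagger+\mathcal K$. So $\hat u$ is the only solution in $B_\rho(u^\dagger)\cap(u_0+\mathcal K^\perp)$.

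Put $\delta=\|y^\delta-y^\dagger\|$ and $r_i(u)=F_i(u)-y_i^\dagger$. For $u\in B_\rho(u^\dagger)$ and $0<w\le2\Omega$, \eqref{tcc} and \eqref{omega0} give
\begin{align*}
\|u-w\nabla f_i(u)-\hat u\|^2-\|u-\hat u\|^2
&\le-\tfrac32w\|r_i\|^2+\tfrac52w\delta\|r_i\|+2w^2L(\|r_i\|^2+\delta^2)\\
&\le-w\|r_i\|^2+7w\delta^2 .
\end{align*}
Take $w=\omega_k/(1-\lambda_k)$ and write $e_k=u_k^\delta-\hat u$. Convexity of the squared norm yields
\begin{equation}\label{fejer}
\|e_{k+1}\|^2\le(1-\lambda_k)\|e_k\|^2+\lambda_k\|e_0\|^2-\omega\|r_{i_k}(u_k^\delta)\|^2+7\Omega\delta^2 .
\end{equation}
In the full-gradient version the residual term is replaced by its mean over $i$. By induction, $\|e_k\|^2\le\|e_0\|^2+7\Omega k\delta^2$ and $u_k^\delta\in B_\rho(u^\dagger)$ as long as $7\Omega k\delta^2\le\rho^2/4$.

\emph{Exact data.}
Put $\varrho_k=\|F(u_k)-y^\dagger\|$. Taking expectations in \eqref{fejer} and summing shows that $\sum_k\varrho_k^2<\infty$ almost surely. Fix such a path. By \eqref{fejer}, $\|e_k\|$ converges. Given $k\le l$, choose $n\in[k,l]$ with minimal $\varrho_n$. For $\nu\in[k,l]$, \eqref{tcc} gives $\|F_i'(u_\nu)e_n\|\le\frac54(\varrho_n+2\varrho_\nu)\le4\varrho_\nu$. Hence
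\[
|\langle u_{\nu+1}-u_\nu,e_n\rangle|\le4\Omega\varrho_\nu^2+C\lambda_\nu .
\]
For $n'\in\{k,l\}$ it follows that
\[
\|u_{n'}-u_n\|^2=\|e_{n'}\|^2-\|e_n\|^2-2\langle u_{n'}-u_n,e_n\rangle\to0\qquad(k\to\infty),
\]
uniformly in $l$. So $(u_k)$ is a Cauchy sequence. Its limit is a solution, and hence equals $\hat u$.

\emph{Noisy data.}
On the same path $\inf_k(k+a)\varrho_k^2=0$, and $u_k^\delta\to u_k$ for each fixed $k$. Therefore $\Psi(k_*,y^\delta)\to0$. This gives $F(u^\delta_{k_*})\to y^\dagger$ and, by Assumption \ref{ass:noise}, $k_*\delta^2\to0$. It suffices to consider subsequences along which $k_*$ is constant or tends to infinity. If $k_*=k$, then $u_k$ is a solution, so $u_{k_*}^\delta\to u_k=\hat u$. If $k_*\to\infty$, then \eqref{fejer} gives, for every $n$,
\[
\limsup\|u^\delta_{k_*}-\hat u\|^2\le\|u_n-\hat u\|^2+\|u_0-\hat u\|^2\sum_{k\ge n}\lambda_k .
\]
The right side tends to zero as $n\to\infty$.
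\end{proof}

\subsection{Regularization quality}

We can now state the criterion.

\begin{theorem}\label{thm:equiv}
Let Assumptions \ref{ass:par} and \ref{ass:win} hold, and let $y_i^\dagger\ne0$ for all $i$. The following are equivalent.
\begin{enumerate}
\item[(a)] No $R_iu^\dagger$ has a flat zero in $I_i$.
\item[(b)] There are $\rho>0$ and $\eta<1$ such that \eqref{tcc} holds for all $i$.
\item[(c)] For every $u_0$ in some neighborhood of $u^\dagger$, the exact-data iterates converge almost surely to a solution.
\item[(d)] For every $u_0$ in some neighborhood of $u^\dagger$ and all data satisfying Assumption \ref{ass:noise}, the iterates $u_{k_*}^\delta$ selected by Rule \ref{rule} converge almost surely to a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:tcc} and \ref{lem:conv}, (a) implies the other statements. Suppose now that $q=R_ju^\dagger$ has a flat zero $s_*\in I_j$. Then (c) fails by Theorem \ref{thm:div}(ii).

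To see that (d) fails, in view of Theorem \ref{thm:div}(i) we need only exhibit admissible data. Put $y_j^\delta=y_j^\dagger-\delta|E_\delta|^{-1/2}1_{E_\delta}$ and leave the other components unchanged. Here $E_\delta\subset I_j$ is an interval so short that $\|y_j^\dagger\|_{L^2(E_\delta)}\le\delta/2$. Since $F_j(u)\ge0$, we have $\|F(u)-y^\delta\|\ge\delta/2$ for all $u\in U$. So Assumption \ref{ass:noise} holds with $\varkappa=\frac12$ along any sequence $\delta\to0$.

Finally, let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$, and put $\chi_d(s)=\chi((s-s_*)/d)$. By \eqref{taylor} and the Leibniz rule, $\chi_dq\to0$ in $H^m(I_j)$ as $d\to0$. Let $\beta\neq0$ be a small smooth function supported in $I_j\cap\{\chi_d=1\}$. The points $u_\pm=u^\dagger+\mathcal L_j(-\chi_dq\pm\beta)$ can be made arbitrarily close to $u^\dagger$, and $F(u_+)=F(u_-)$. For this pair the remainder in \eqref{remainder} is $4\beta^2\ne0$. So \eqref{tcc} fails for all $\rho$ and $\eta$.
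\end{proof}

\begin{cor}\label{cor:classes}
Let Assumptions \ref{ass:par} and \ref{ass:win} hold.
\begin{enumerate}
\item[(i)] For $m=1$, the conclusions of Theorem \ref{thm:div} hold on the nonempty open set of those $u^\dagger$ for which some projection changes sign in its window.
\item[(ii)] For every $m\ge1$, they hold if some projection vanishes on a nondegenerate subinterval of its window but not on the whole window.
\item[(iii)] For $m\ge2$, statements (a)--(d) hold for an open dense set of $u^\dagger\in U$.
\end{enumerate}
\end{cor}

\begin{proof}
In (i) and (ii) there is a flat zero. For (iii), condition (a) is open because $H^m(I_i)\subset C^{m-1}(I_i)$, and it implies $y_i^\dagger\ne0$. By Sard's theorem, the $C^1$ function $R_iu^\dagger$ has arbitrarily small regular values $t_i$. The projections of $u^\dagger-\sum_it_i\mathcal L_i1$ have only simple zeros in their windows.
\end{proof}

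\begin{rema}
Consider the geometry of \cite{BMG} with no direction parallel to a side. If $u^\dagger\in U$ is supported in the closed unit disc, then $\pm1$ are flat zeros of every projection. Theorem \ref{thm:div} therefore applies to every such object with nonzero data, for every $m$. This does not contradict the convergence theorems of \cite{BMG}, which assume \eqref{tcc}. Nor does it contradict the computations there, which concern a discretized problem and one initial guess.
\end{rema}

\section{Unrestricted Windows and Discussion}\label{sec:full}

If the windows cover the whole shadows, the moments of different projections are linked and Lemma \ref{lem:lift}(ii) is not available. The instability nevertheless persists.

\begin{theorem}\label{thm:full}
Consider the full-gradient version with exact data and arbitrary windows, under Assumption \ref{ass:par}.
\begin{enumerate}
\item[(i)] Suppose that $R_ju^\dagger$ has a flat zero in a compact interval $K\subset I_j\cap S_j$ on which it does not vanish identically. Then for all $\rho,M>0$ there is $u_0\in B_\rho(u^\dagger)$ with $\sup_k\|u_k\|>M$.
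\item[(ii)] Let $D$ be the unit disc, with a rotation invariant inner product on $U$. Let $\theta_i=(\cos\frac{\pi i}P,\sin\frac{\pi i}P)$ and $I_i=[-1,1]$. Suppose that $u^\dagger$ has compact support in $D$ and is invariant under rotation by $\pi/P$, and that $y^\dagger\ne0$. Then for every $\rho>0$ there is $u_0\in B_\rho(u^\dagger)$ with $\|u_k\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use the notation of the proof of Theorem \ref{thm:div}, with $\alpha=\frac12$. Constants may now depend on $K$. We fix first $\eps$ and then $N$, both small, and let a further parameter $\Lambda\ge1/\eps$ tend to infinity.

Apply Lemma \ref{lem:flat} on $K$ with $N\Lambda^{1/2-m}$ in place of $N$. Shrink the resulting interval $\tilde J$ until the second inequality in \eqref{flat} is an equality, and write $|\tilde J|=4\Lambda\ell$. Then $\tau\ell^{1/2-m}=N$, and $\tau\to0$ as $\Lambda\to\infty$. Let $J$ be the interval of length $4\ell$ with the same center $s_c$. Again we may assume $q>0$ on $\tilde J$.

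Fix $\beta_l\in C_c^\infty(1,2)$ with $\int x^{l'}\beta_l\,dx=\delta_{ll'}$ for $0\le l,l'\le P-2$. With $x=(s-s_c)/(\Lambda\ell)$, define
\[
Q\varphi=\frac1{\Lambda\ell}\sum_l\beta_l(x)\int_Jx^l\varphi\,ds,\qquad\varphi\in H_0^m(J).
\]
Then $Q\varphi$ is supported in $\tilde J\setminus J$, and Lemma \ref{lem:lift}(i) applies to $\varphi-Q\varphi$. Since $\|\varphi\|_\infty\le C\ell^{m-1/2}\|\varphi^{(m)}\|_{L^2}$, we have
\[
\|Q\varphi\|_\infty\le C\Lambda^{-1}\|\varphi\|_\infty,\qquad\|(Q\varphi)^{(m)}\|_{L^2}\le C\|\varphi^{(m)}\|_{L^2}.
\]
Let $u_0$ be $u^\dagger$ plus the lift of $\psi-Q\psi$, with $\psi$ from \eqref{psi}. Then $\|u_0-u^\dagger\|\le C_\eps N<\rho$. The correction $Q\psi$ adds at most $C\tau^4\ell/\Lambda\le C\eps\tau^4\ell$ to $f(u_0)$. So \eqref{start} holds, and Lemma \ref{lem:diss} applies for large $\Lambda$.

For $p(t)=R_ju(t)$ we have $\|p^2-q^2\|_{L^2(\tilde J)}^2\le C\tau^4\ell$, and hence $\|p\|^2_{L^2(\tilde J)}\le C\tau^2\Lambda\ell$. Thus $\|g_j(u(t))\|_{L^1(\tilde J)}\le C\tau^3\ell\Lambda^{1/2}$. Splitting $\varphi=(\varphi-Q\varphi)+Q\varphi$, we obtain on $J$
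\[
\|g_j(u(t))\|_{-m}\le C\|\nabla f(u(t))\|+C\tau^3\ell^{m+1/2}\Lambda^{-1/2}.
\]
For $T_\Lambda=\eps\Lambda\tau^{-2}\ell^{-2m}$ this gives $\int_0^{T_\Lambda}\|g_j(u(t))\|_{-m}^2\,dt\le C\eps\tau^4\ell$. For small $\eps$, Lemma \ref{lem:pin} therefore yields \eqref{signs} for all $T\le T_\Lambda$. Moreover, there is $t_\Lambda\le T_\Lambda$ with $\|g_j(u(t_\Lambda))\|_{-m}^2\le C\tau^6\ell^{2m+1}/\Lambda$.

On $[-2,2]$ put $\hat p_\Lambda(\xi)=p(t_\Lambda,s_c+\ell\xi)/\tau$ and $\hat q_\Lambda(\xi)=q(s_c+\ell\xi)/\tau$. The last estimate becomes
\[
\|\hat p_\Lambda(\hat p_\Lambda^2-\hat q_\Lambda^2)\|^2_{-m}\le C/\Lambda .
\]
Suppose that $\sup_k\|u_k\|\le M$ for all large $\Lambda$. Then $\|\hat p_\Lambda^{(m)}\|_{L^2}\le CM/N$ and $\|\hat q_\Lambda^{(m)}\|_{L^2}\le C/N$, and both families are bounded in $L^4$. Along a sequence $\Lambda\to\infty$ they converge uniformly to continuous functions $\bar p$ and $\bar q\ge\frac78$ with $\bar p(\bar p^2-\bar q^2)=0$. By \eqref{signs}, $\bar p$ takes the value $\frac12$. This is a contradiction.

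(ii) Call $u\in U$ invariant if it is unchanged by rotation through $\pi/P$. All $P$ projections of an invariant function equal the same even function. The rotation is unitary and preserves $f$. Hence invariant initial guesses give invariant iterates. Choose $b<1$ with $\operatorname{supp}u^\dagger\subset\{|x|<b\}$, and let $K=[0,b]$. Then $R_0u^\dagger\not\equiv0$ on $K$, and $b$ is a flat zero.

For $\varphi\in H_0^m(K)$ put $\tilde\varphi(s)=\varphi(|s|)$. If $w$ is radial, the odd moments of $R_0w$ vanish, and its moment of order $2l$ is a positive multiple of $\int|x|^{2l}w\,dx$. So there is a radial $w\in C_c^\infty(\{|x|<b\})$, depending linearly and boundedly on $\varphi$, such that $\tilde\varphi-R_0w$ has vanishing moments up to order $P-2$. Let $v$ be the lift of this difference given by Lemma \ref{lem:lift}(i) with $j=0$. Define $\mathcal L\varphi$ as $w$ plus half the sum of the $2P$ rotations of $v$.

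Then $\mathcal L\varphi$ is invariant, $\|\mathcal L\varphi\|\le C\|\varphi^{(m)}\|_{L^2}$, and $R_i\mathcal L\varphi=\tilde\varphi$ for all $i$. For invariant $u$ we get
\[
\langle\nabla f(u),\mathcal L\varphi\rangle=4P\int_Kg_0(u)\,\varphi .
\]
So \eqref{dual} holds for invariant $u$ and $\varphi\in H_0^m(K)$. The proof of Theorem \ref{thm:div}(ii) now applies with $J\subset K$ and $u_0=u^\dagger+\mathcal L\psi$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For Schlieren tomography with a limited field of view and nonzero data in each window, the tangential cone condition describes exactly when IRSGD, SGD and the Landweber iteration converge locally, provided that the parameters satisfy Assumption \ref{ass:par}. When it fails, a wrong sign in the initial guess can persist forever. Neither nonincreasing summable damping nor a stopping rule repairs this. Passing from $H_0^1$ to $H_0^2$ restores local convergence for generic objects, but not for objects that leave part of a window empty.

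Three questions remain open. For unrestricted windows we have treated only the full-gradient version, and without symmetry we have proved instability but not divergence. We have not shown that the divergent initial guesses are dense. Finally, it is not known whether damping that decays too slowly to be summable can move the sign changes and restore convergence in $H_0^1$.

\end{document}
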